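# ALGORITHMIC EQUIVALENCE OF LINEAR, LEAST-DISTANCE AND GENERAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a rational quadratic program in $n$ variables, convex or not, whose objective is bounded below and on which the "symmetric" pivoting algorithm meets no ties. It is shown that the path of this algorithm is exactly the projection of the path of the ordinary simplex method, with Dantzig's rule, on a linear program in $9n+2$ variables. The number of pivots grows only by a constant factor. It is also shown that Wolfe's least-distance algorithm, after $O(n)$ preliminary cycles, reproduces the same insertions and deletions on a simplex with $9n+4$ vertices, or with $n+2$ vertices in the convex case. All the constructions take polynomial time.

## 1. Introduction

Cottle and Djang [2, Theorem 4.1] proved that Wolfe's algorithm [17] for the least-distance problem (LDP) follows the same path as the symmetric algorithm of van de Panne and Whinston [15], here called the S-algorithm. Their theorem exhibits Wolfe's algorithm as a special case of the S-algorithm. This paper shows that the special case already contains the general one, even when the general problem is nonconvex. It also shows that both are contained in the simplex method of linear programming.

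### The Quadratic Programming Problem (QP)

The problem to be considered is

$$\text{minimize } f(x)=\tfrac12x^TDx+c^Tx\qquad\text{subject to } Ax=b,\quad x\ge0 .$$

Throughout, the data are rational, $D$ is symmetric of order $n$, and $f$ is bounded below on the feasible set. The matrix $A$ has full row rank and may have no rows. No definiteness is assumed of $D$.

Linear programming is the case $D=0$. The LDP asks for the point of least norm in the convex hull of the columns of a matrix $P$. It is the problem of minimizing $\frac12\|Pw\|^2$ subject to $\sum_j w_j=1$, $w\ge0$.

### Earlier work

The theorem of [2] has been extended in several ways. Pang [14] carried it over to von Hohenbalken's simplicial decomposition. Best [1] showed that the methods of Fletcher, Gill–Murray, Best–Ritter and van de Panne–Whinston/Dantzig agree on convex problems. Liu [13] showed that those of Fletcher and Keller agree on general problems. These results compare quadratic programming methods on a common problem.

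The closest work is that of Disser and Mosis [5], who compare methods on different problems. From a bounded nondegenerate linear program in $n$ variables they construct an LDP with $n+1$ points whose Wolfe runs correspond one-to-one with the simplex runs. This answered a question of De Loera, Haddock and Rademacher [4] about the worst case of Wolfe's rule. We obtain a simulation in the opposite direction, and we obtain it for general quadratic programs. For Dantzig's and Wolfe's rules, we also extend their direction from linear to quadratic programs.

Simplex pivots on the Kuhn–Tucker equations go back to Wolfe [16] and Dantzig [3], whose methods restrict the entering variable by a complementarity rule. No such restriction is used here. Dantzig's rule is also known to be capable of encoding hard computations (Disser and Skutella [6], Fearnley and Savani [8]). Our simulation is geometric: it reproduces the points themselves, using a number of variables that does not depend on the length of the data.

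### Outline of the paper

Section 2 describes the three algorithms and defines a *regular* run, which is one with a nondegenerate start and no ties.

Section 3 shows that a single linear function decreases along the whole of a regular run, even for indefinite $D$. It then constructs a linear program from this function and computes its tableaux.

Section 4 proves the equivalence for regular runs, which is summarized in Theorem 4.3. The simplex method reproduces the points of the S-algorithm exactly. Wolfe's algorithm reproduces its insertions and deletions exactly, and its points to any prescribed accuracy.

The appendix removes ties by perturbation when the problem is convex or its feasible set is bounded.

## 2. Brief Summary of the Algorithms

### a. The S-algorithm

The Kuhn–Tucker equations define the $n$-dimensional affine space

$$\mathcal K=\{(x,y): Ax=b,\ \ y=Dx+c-A^T\pi\text{ for some }\pi\}.$$

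A **frame** is a set of $n$ of the $2n$ variables that serve as coordinates on $\mathcal K$. Its **origin** is the point at which they all vanish.

For $J\subseteq\{1,\dots,n\}$ with complement $I$, let $N(J)$ consist of the variables $x_I$ and $y_J$. If $N(J)$ is a frame, it has a tableau

$$\begin{array}{c|cc||c|} & x_I & y_J & 1\\ \hline y_I & M_{II} & M_{IJ} & q_I\\ x_J & M_{JI} & M_{JJ} & q_J\\ \hline\end{array}$$

We then call $J$ **admissible** if $M_{JJ}$ is positive semidefinite, and **standard** if in addition $q_J\ge0$. Every feasible basis of $A$ is standard, with $M_{JJ}=0$. We write $J+t$ and $J-s$ for the addition and removal of an index.

The algorithm is given a standard set $J_0$. Each major cycle starts at the origin of $N(J)$, for a standard set $J$, and proceeds as follows.

1. If $q_I\ge0$, stop: $x$ is a Kuhn–Tucker point. Otherwise choose $t\in I$ with $q_t$ least.
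2. Increase the driving variable $x_t$, keeping the rest of $N(J)$ at zero. Continue until $y_t$ rises to zero or some $x_s$, $s\in J$, falls to zero. That variable is said to block.
3. If $y_t$ blocks, replace $J$ by $J+t$ (**in-pivot**) and end the cycle.
4. If $x_s$ blocks and $m_{ss}>0$, replace $J$ by $J-s$ (**out-pivot**) and resume step 2 from the current point.
5. If $x_s$ blocks and $m_{ss}=0$, replace $J$ by $J-s+t$ (**exchange-pivot**), move to the origin of the new frame, and end the cycle.

For indefinite $D$ this extension of [15] is due to Keller [10]. We call the choice of $t$ an **insertion**, and a block by $x_s$ a **deletion** of $s$.

**Definition.** The run from $J_0$ is **regular** if $q_{J_0}>0$ in the first tableau and the choices of $t$ and of the blocking variable are always unique.

### b. Dantzig's simplex method

This is the primal simplex method in which a variable of most negative reduced cost enters the basis. If $D=0$ and $J$ is a feasible basis, then $M_{II}=0$, $M_{JJ}=0$, and $q_I$ is the vector of reduced costs. Each major cycle of the S-algorithm is then one simplex pivot.

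### c. Wolfe's algorithm

Wolfe's algorithm starts at a column of $P$ of least norm. It keeps a set $Q$ of columns and a point $X$ in their convex hull.

A major cycle inserts into $Q$ a column $P_t$ minimizing $X^TP_t$, provided that $X^TP_t<X^TX$; otherwise the algorithm stops. The point $X$ then moves toward the point of least norm in the affine hull of $Q$. Whenever a barycentric coordinate falls to zero, its column is deleted and the target is recomputed. The cycle ends when the target is reached.

We use Theorem 4.1 of [2] in the following form. *On an LDP, as long as no ties occur, Wolfe's algorithm and the S-algorithm started from the same column make the same insertions and deletions and generate the same feasible points.*

### Example

Take no equality constraints, and let

$$D=\begin{pmatrix}1&2\\2&2\end{pmatrix},\qquad c=(-1,-3)^T,\qquad J_0=\{1\}.$$

The matrix $D$ is indefinite. There is one major cycle, with $t=2$.

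| | $x$ | $y$ | $c^Tx$ |
|---|---|---|---|
| start | $(1,0)$ | $(0,-1)$ | $-1$ |
| $x_1$ blocks: out-pivot | $(0,\frac12)$ | $(0,-2)$ | $-\frac32$ |
| $y_2$ blocks: in-pivot | $(0,\frac32)$ | $(2,0)$ | $-\frac92$ |

Although $y_2$ first falls and then rises, the linear function in the last column decreases throughout.

## 3. Analysis of the S-algorithm and of an associated linear program

### a. The path of the S-algorithm

A direction of $\mathcal K$ is a pair $(\xi,\eta)$ with $A\xi=0$ and $\eta-D\xi$ in the range of $A^T$. Define

$$\ell(x,y)=2f(x)-x^Ty .$$

The facts in the first lemma are classical; compare [15] and [10].

**Lemma 3.1.** In every tableau, $M_{II}$ and $M_{JJ}$ are symmetric and $M_{IJ}=-M_{JI}^T$. The function $\ell$ is affine on $\mathcal K$, and

$$\ell=\text{constant}+q_I^Tx_I-q_J^Ty_J. \tag{1}$$

**Proof:** Any two directions satisfy $\xi^T\eta'=\xi^TD\xi'=\xi'^T\eta$. Applying this to the coordinate directions of $N(J)$ gives the first assertion.

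On $\mathcal K$ we have $\ell=c^Tx+b^T\pi$, and $\pi$ is an affine function of $(x,y)$. Thus $\ell$ is affine. Its derivative along $(\xi,\eta)$ is $y^T\xi-x^T\eta$, which may be evaluated at any point of $\mathcal K$. Evaluating it at the origin of $N(J)$ gives (1). ∎

For $t\notin J$, put $Z(J,t)=N(J)\setminus\{x_t\}$. The **watched variables** of the pair $(J,t)$ are $x_j$ $(j\in J)$ and $-y_t$.

**Lemma 3.2.** In a regular run every current set is admissible. The path of each major cycle consists of segments of positive length, called **legs**. Each leg has a type $(J,t)$ and a parameter, with the following properties.

1. The variables $Z(J,t)$ vanish on the leg and form a frame together with the parameter. The parameter increases from zero.
2. The watched variables are positive at the start. The leg ends when one of them first vanishes.
3. The first leg of a cycle has parameter $x_t$. If $x_s$ blocks on a leg of type $(J,t)$, the next leg has type $(J-s,t)$ and parameter $y_s$. On that leg, in terms of the tableau of $J$,

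$$dx_t/dy_s=-m_{ss}/m_{st}\ge0. \tag{2}$$

**Proof:** Some variable always blocks in step 2. Otherwise $x$ would remain feasible along a ray on which $df/dx_t=y_t$ is negative and nonincreasing, and $f$ would be unbounded below.

Suppose that $J$ is admissible and $x_s$ blocks. Then $m_{st}<0$, so

$$Z(J,t)\cup\{x_s\}=Z(J-s,t)\cup\{y_s\}$$

is a frame. On the line where $Z(J-s,t)$ vanishes we have $m_{st}\,dx_t+m_{ss}\,dy_s=0$, which is (2).

If $m_{ss}>0$, the out-pivot is possible. Step 2 then resumes along this line with $y_s$ increasing.

If $m_{ss}=0$, column $s$ of the semidefinite matrix $M_{JJ}$ is zero. Increasing $y_s$ then leaves $x$ fixed and raises $y_t$ at the rate $m_{ts}=-m_{st}>0$. Hence $N(J-s+t)$ is a frame, and the motion ends at its origin, as step 5 prescribes.

The watched variables are positive at the start of each leg because $q_{J_0}>0$, only one variable blocks at a time, and $x_t$ is positive after the first leg of its cycle.

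It remains to check admissibility. By Lemma 3.1, every direction satisfies

$$\xi^T\eta=\xi_I^TM_{II}\xi_I+\eta_J^TM_{JJ}\eta_J .$$

Thus a set that has a tableau is admissible exactly when $\xi^T\eta\ge0$ for all directions with $\xi$ supported in that set. This property passes from $J$ to $J-s$. It passes to $J+t$ in an in-pivot, because there $m_{tt}>0$. In an exchange-pivot, a direction with $\xi$ supported in $J-s+t$ satisfies $0=\xi_s=m_{st}\xi_t$, so $\xi$ is supported in $J$. ∎

The endpoints of the legs will be called **corners**. Adjoining to $Z(J,t)$ any variable that varies along the leg gives a frame. In particular, every corner is the origin of a frame.

**Theorem 3.3.** Whether or not $f$ is convex, $\ell$ decreases strictly along every leg of a regular run.

**Proof:** On the first leg of a cycle, (1) gives $d\ell/dx_t=q_t<0$.

Suppose that $q_t<0$ in the current tableau and that $x_s$ blocks at the value $x_t=\lambda>0$. Then $q_s=-m_{st}\lambda>0$. By (1) and (2), on the next leg

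$$\frac{d\ell}{dy_s}=q_t\frac{dx_t}{dy_s}-q_s<0 .$$

After an exchange-pivot the cycle is over. After an out-pivot $x_t$ increases along this leg, so the new value of $q_t$, which equals $d\ell/dx_t$, is again negative. The result follows by induction. ∎

Since there are finitely many frames, a regular run is finite.

The next lemma recognizes a run from its corners. An **itinerary** is a list of types and blocking variables that starts from $J_0$, obeys the succession rule of Lemma 3.2, and consists of complete major cycles. We require that each $Z(J,t)$ form a frame with the listed blocking variable. The origins of these frames and of $N(J_0)$ are the corners of the itinerary.

**Lemma 3.4.** Let $J_0$ be standard with $q_{J_0}>0$. An itinerary describes an initial part of the run, free of ties, if and only if its corners satisfy the following strict inequalities.

- (i) At the start of each cycle, $y_t<0$ and $y_t<y_i$ for $i\in I-t$.
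- (ii) The watched variables are positive at the start of each leg, and all but the blocking one are positive at its end.
- (iii) The parameter of each leg is positive at its end.

**Proof:** Necessity follows from Lemma 3.2, whose proof applies to any initial part of a run that is free of ties.

For sufficiency, suppose that the algorithm has reached the start of a listed leg. By (i) it has the listed driving variable. By (iii) it moves toward the next listed corner. The watched variables are affine along the way, so by (ii) it stops exactly there, with the listed variable as its only blocking variable. ∎

### b. The linear program

Fix an integer $\Delta\ge2$ with the following property. When the $2n$ variables and $\ell$ are expressed in terms of any frame, every nonzero coefficient and constant has absolute value in $[1/\Delta,\Delta]$.

To obtain one, clear denominators in the equations

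$$Ax=b,\qquad y=Dx+c-A^T\pi,\qquad \ell=c^Tx+b^T\pi,$$

and take a Hadamard bound for the minors of the augmented matrix. Cramer's rule gives the property, and the computation takes polynomial time. Put

$$\varepsilon=\frac1{16\Delta^2}.$$

For each $j$ introduce a **block** of nine nonnegative variables: $x_j,u_j,v_j$, and $k_{ij},h_{ij}$ for $i=1,2,3$. Write $y_j$ for $u_j-v_j$. With the index $j$ suppressed, the block is subject to

$$\begin{aligned}
x+\varepsilon^{2}u+k_1-h_1&=3\varepsilon,\\
x+\varepsilon^{-5}v+k_2-h_2&=2\varepsilon,\\
x+\varepsilon^{-6}u+k_3-h_3&=\varepsilon.
\end{aligned}\tag{3}$$

With two further nonnegative variables $\sigma$ and $\tau$, the program **LP** is

$$\begin{aligned}
\text{minimize }\ &\sigma\\
\text{subject to }\ &(x,u-v)\in\mathcal K,\qquad (3)\text{ for every block},\\
&\sigma+\tau=2\Delta+\ell(x,u-v)+\varepsilon\sum_{i,j}k_{ij}.
\end{aligned}$$

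Here $\mathcal K$ is written as $n$ linear equations and $\ell$ as an affine function, by eliminating $\pi$. There are $9n+2$ variables and $4n+1$ equations.

Finally, multiply the column of each variable by the following weight.

| variable | $u,v$ | $\tau$ | $x,\sigma$ | $k_1,h_1$ | $k_2,h_2,k_3,h_3$ |
|---|---|---|---|---|---|
| weight | $\varepsilon^2$ | $\varepsilon$ | $1$ | $\varepsilon^{-1}$ | $\varepsilon^{-10}$ |

This is a change of units that leaves $x$ untouched. Steering Dantzig's rule by scaling is a device going back to Klee and Minty [11]. We continue to calculate in the original units, in which the rule selects the variable whose reduced cost times weight is most negative. We call this product the **score** of the variable.

The small weight of $u$ and $v$ keeps $y_j$ at zero while $x_j$ is positive. The purpose of (3) is to release $y_j$ when $x_j$ reaches zero.

### c. Structure of the tableaux of LP

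A block will always be in one of the eleven states of Table 1. A state specifies the basic variables of the block and declares some of $x,y$ to be **pinned**. The last column of the table is explained in Lemma 3.5.

**Table 1**

| state | basic | pinned | reduced costs other than $0$ and $\varepsilon$ |
|---|---|---|---|
| OUT | $u,v,h_2,h_3$ | $x$ | $x:\ \alpha$ |
| A | $x,v,h_2,h_3$ | $x$ | $u:\ -\varepsilon^2\alpha;\quad k_1:\ \varepsilon-\alpha;\quad h_1:\ \alpha$ |
| DRIVE | $x,v,h_1,h_2,h_3$ | none | none |
| IN | $x,h_1,h_2,h_3$ | $y$ | $u:\ \beta;\quad v:\ -\beta$ |
| B1 | $x,h_2,h_3$ | $x,y$ | $u:\ \beta-\varepsilon^2\alpha;\quad v:\ -\beta;\quad k_1:\ \varepsilon-\alpha;\quad h_1:\ \alpha$ |
| B2 | $x,k_1,h_3$ | $x,y$ | $u:\ \beta-\varepsilon^3;\quad v:\ -\beta-\varepsilon^{-5}(\alpha-\varepsilon);\quad k_2:\ 2\varepsilon-\alpha;\quad h_2:\ \alpha-\varepsilon$ |
| B3 | $x,k_1,k_2$ | $x,y$ | $u:\ \beta-\varepsilon^3-\varepsilon^{-6}(\alpha-2\varepsilon);\quad v:\ -\beta-\varepsilon^{-4};\quad k_3:\ 3\varepsilon-\alpha;\quad h_3:\ \alpha-2\varepsilon$ |
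| B4 | $k_1,k_2,k_3$ | $x,y$ | $x:\ \alpha-3\varepsilon;\quad u:\ \beta-\varepsilon^3-\varepsilon^{-5};\quad v:\ -\beta-\varepsilon^{-4}$ |
| B5 | $u,k_1,k_2$ | $x,y$ | $x:\ \alpha-2\varepsilon-\varepsilon^6(\beta-\varepsilon^3);\quad v:\ -\beta-\varepsilon^{-4};\quad k_3:\ \varepsilon-\varepsilon^6(\beta-\varepsilon^3);\quad h_3:\ \varepsilon^6(\beta-\varepsilon^3)$ |
| C1 | $u,k_1,k_2,h_3$ | $x$ | $x:\ \alpha-2\varepsilon;\quad v:\ -\varepsilon^{-4}-\varepsilon^3$ |
| C2 | $u,v,k_1,h_3$ | $x$ | $x:\ \alpha-\varepsilon+\varepsilon^8;\quad k_2:\ \varepsilon+\varepsilon^8;\quad h_2:\ -\varepsilon^8$ |

In every state, two facts can be read from (3) and $y=u-v$:

- The pinned variables are determined by the nonbasic variables of the block.
- The nonbasic variables, together with the unpinned members of $\{x,y\}$, are coordinates for the solutions of (3).

**Lemma 3.5.** Assign a state to each block, with at most one block in C1 or C2, and suppose that the pinned variables form a frame. Then $\sigma$ and the listed basic variables form a basis of LP.

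Let $\ell'=\ell-\varepsilon^3y_r$ if block $r$ is in C1 or C2, and let $\ell'=\ell$ if there is no such block. For any block, let $\alpha$ and $\beta$ be the coefficients of its pinned $x$ and pinned $y$ when $\ell'$ is written in the frame. Then $|\alpha|,|\beta|\le2\Delta$, and the reduced costs of the block are those of Table 1. The reduced cost of $\tau$ is $-1$.

**Proof:** Arbitrary values of the nonbasic variables determine the pinned variables. These determine a unique point of $\mathcal K$, and hence every block and $\sigma$. So we have a basis.

To compute reduced costs, eliminate the basic variables $k_i$ from $\varepsilon(k_1+k_2+k_3)$ by means of

$$\begin{aligned}
\varepsilon k_1&=3\varepsilon^2-\varepsilon x-\varepsilon^3u+\varepsilon h_1,\\
\varepsilon k_2&=2\varepsilon^2-\varepsilon x-\varepsilon^{-4}v+\varepsilon h_2,\\
\varepsilon k_3&=\varepsilon^2-\varepsilon x-\varepsilon^{-5}u+\varepsilon h_3 .
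\end{aligned}$$

An unpinned variable appears only in states C1 and C2, through $u=y+v$. Its contribution is the term $-\varepsilon^3y_r$ of $\ell'$.

The objective now separates by blocks. In each block, add $\alpha x$ if $x$ is pinned and $\beta(u-v)$ if $y$ is pinned. Then make the appropriate substitution:

$$\begin{aligned}
\text{A, B1:}&\quad x=3\varepsilon-\varepsilon^2u-k_1+h_1,\\
\text{B2:}&\quad x=2\varepsilon-\varepsilon^{-5}v-k_2+h_2,\\
\text{B3:}&\quad x=\varepsilon-\varepsilon^{-6}u-k_3+h_3,\\
\text{B5:}&\quad u=\varepsilon^6(\varepsilon-x-k_3+h_3),\\
\text{C2:}&\quad v=\varepsilon^5(2\varepsilon-x-k_2+h_2).
\end{aligned}$$

The resulting coefficients are the entries of the table. Finally, $|\alpha|,|\beta|\le\Delta+\varepsilon^3\Delta\le2\Delta$. ∎

**Lemma 3.6.** At a basis of the kind in Lemma 3.5, Dantzig's rule makes the following choices.

1. Suppose that the blocks of $J$ are IN and all others are OUT. (We call this the **rest basis** of $J$.) If some $q_i$, $i\in I$, is negative, an $x_t$ with $q_t$ least enters. Otherwise $\tau$ enters.
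2. Suppose that one block is in state A with $\alpha<0$, and all others are IN or OUT. Then its $h_1$ enters.
3. Suppose that one block is in state B1, B2, B3, B4 or B5 with $\alpha>0>\beta$, and all others are IN, OUT or DRIVE. Then its $k_1$, $k_2$, $k_3$, $u$ or $h_3$, respectively, enters.
4. Suppose that one block is in state C1 or C2, and all others are IN, OUT, DRIVE or B1. Then its $v$ or $h_2$, respectively, enters.

**Proof:** Say that a variable has *order at most $e$* if its score is at least $-4\Delta\varepsilon^{-e}$. Say that it has *order $e$* if, in addition, its score is at most $-\varepsilon^{-e}/(2\Delta)$. Since $\varepsilon^{-1}>8\Delta^2$, a variable of order $e$ is strictly preferred to every variable of order at most $e-1$.

By Table 1, variables of IN and DRIVE blocks have order at most $-2$. Those of OUT blocks have order at most $0$, and those of B1 blocks have order at most $1$. The variable $\tau$ has order $-1$.

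At a rest basis, (1) shows that the score of $x_i$ is $q_i$. If this is negative, $x_i$ has order $0$. This proves part 1.

In parts 2 and 3 we have $\ell'=\ell$. The coefficients whose signs are assumed therefore have absolute value at least $1/\Delta$, while $3\varepsilon<1/(2\Delta)$. In parts 2–4, Table 1 and the weights give the following orders within the exceptional block.

| state | A | B1 | B2 | B3 | B4 | B5 | C1 | C2 |
|---|---|---|---|---|---|---|---|---|
| named variable | $h_1$ | $k_1$ | $k_2$ | $k_3$ | $u$ | $h_3$ | $v$ | $h_2$ |
| its order | 1 | 1 | 10 | 10 | 3 | 4 | 2 | 2 |
| others have order at most | 0 | 0 | 3 | 4 | 2 | 2 | 0 | 0 |

In each case the named variable is preferred to all other variables of LP. ∎

## 4. Equivalence of the algorithms

### a. The simplex method follows the S-algorithm

**Proposition 4.1.** Suppose that the run from $J_0$ is regular and has $a$ major cycles and $d$ deletions. Start Dantzig's method on LP at the rest basis of $J_0$. It reaches an optimal basis after exactly $2a+7d+1$ pivots, all nondegenerate and free of ties. The projection $(x,u-v)$ traverses exactly the path of the S-algorithm. The variables $x_j$ enter and leave the basis in the order of the insertions and deletions.

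**Proof:** We first locate the possible leaving variables, and then follow a major cycle.

At a corner, every nonzero variable has absolute value in $[1/\Delta,\Delta]$. Hence $|y_j|\le\Delta$ and $|\ell|\le\Delta$ on the whole path. Consequently $\sigma\ge\Delta$ as long as $\tau=0$. On each leg, every watched variable except the blocking one stays at least $1/\Delta>3\varepsilon$.

Setting the nonbasic variables to zero in (3) gives the following values.

- **OUT:** $u=3/\varepsilon$, $v=3/\varepsilon-y$, $h_2=\varepsilon^{-5}v-2\varepsilon$, $h_3=\varepsilon^{-6}u-\varepsilon$. These are positive whenever $|y|\le\Delta$.
- **IN:** $h_1=x-3\varepsilon$, $h_2=x-2\varepsilon$, $h_3=x-\varepsilon$. These are positive if $x>3\varepsilon$. Only $h_1$ vanishes at $x=3\varepsilon$.
- **DRIVE:** $v=-y$, $h_1=x-3\varepsilon$, $h_2=x-2\varepsilon+\varepsilon^{-5}v$, $h_3=x-\varepsilon$. These are positive if $x>3\varepsilon$ and $y<0$. Only $v$ vanishes when $y$ rises to zero.
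- **C1:** $u=y$, $k_1=3\varepsilon-\varepsilon^2y$, $k_2=2\varepsilon$, $h_3=\varepsilon^{-6}y-\varepsilon$. These are positive if $\varepsilon^7<y\le\Delta$.

In particular, the rest basis of $J_0$ is feasible and nondegenerate, and it projects to the first corner.

Divide each leg into parts. Its **opening** is the part where the parameter is at most $3\varepsilon$, for the first leg of a cycle, or at most $\varepsilon^7$, for a later leg. If $x_s$ blocks, its **closing** is the part where $x_s\le3\varepsilon$. The rest is its **middle**.

During the opening no variable of $\mathcal K$ changes by more than $3\varepsilon\Delta$. All watched variables therefore remain at least $13/(16\Delta)>3\varepsilon$. Thus the opening and closing are disjoint, and the middle has positive length.

Suppose now that the simplex method is at the rest basis of a set $J$ at which a major cycle begins. Every entering variable below is given by Lemma 3.6.

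**Stage 1: opening of the first leg.** The variable $x_t$ enters. The variables $Z(J,t)$ remain pinned at zero, so the projection moves along the first leg. In block $t$, for $x\le3\varepsilon$,

$$u=\frac{3\varepsilon-x}{\varepsilon^2},\qquad v\ge-y>3\varepsilon,\qquad h_2>0,\qquad h_3\ge x+\varepsilon^2u-\varepsilon=2\varepsilon .$$

Hence $u$ alone leaves, at $x_t=3\varepsilon$. Block $t$ is now in state A, with frame $N(J)$ and $\alpha=q_t<0$. Its $h_1$ enters, and the middle of the leg begins.

**Stage 2: middle of a leg of type $(J,t)$.** Count the entering variable with the basic ones. Then block $t$ is in DRIVE and the blocks of $J$ are IN. If the leg was preceded by the deletion of $r$, block $r$ is in C1. All other blocks are OUT.

The pinned variables are exactly $Z(J,t)$, so the projection stays on the leg. We have $x_t>3\varepsilon$, and $y_r>\varepsilon^7$ if block $r$ is present. By the values listed above, the edge of LP ends exactly where the middle ends, and there is one leaving variable.

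- *Case A: $y_t$ blocks.* Then $v_t$ leaves and block $t$ becomes IN. The frame is $N(J+t)$.
- *Case B: $x_s$ blocks.* Then $h_{1s}$ leaves at $x_s=3\varepsilon$ and block $s$ becomes B1. The frame is $Z(J,t)\cup\{x_s\}$.

**Stage 3: restoring block $r$, if present.** Two pivots now take place within block $r$. Neither changes a pinned variable, so the projection and the other blocks do not move.

First $v$ enters. The variables $u$ and $h_3$ increase, and $k_2$ leaves at $v=2\varepsilon^6$, where $k_1=3\varepsilon-\varepsilon^2(y+v)$ is still positive. The state is C2.

Then $h_2$ enters. The variables $v,u,h_3$ increase, and $k_1$ leaves at $u=3/\varepsilon$. The state is OUT.

In Case A we have reached the rest basis of $J+t$, and the cycle is complete. In Case B we continue.

**Stage 4: closing of the leg.** While block $s$ is in states B1–B5, the frame is $Z(J,t)\cup\{x_s\}$. In this frame the present leg decreases $x_s$ alone, and the next leg increases $y_s$ alone. Theorem 3.3 therefore gives $\alpha>0>\beta$ for block $s$, as Lemma 3.6 requires.

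Each of the next three pivots decreases $x_s$, keeps $Z(J,t)$ at zero, and increases those $k_i$ of block $s$ that are already basic.

- $k_1$ enters and $h_2$ leaves, at $x_s=2\varepsilon$. The state is B2.
- $k_2$ enters and $h_3$ leaves, at $x_s=\varepsilon$. The state is B3.
- $k_3$ enters and $x_s$ leaves. The state is B4.

The basic variables of the other blocks stay positive. The projection is now at the corner.

**Stage 5: opening of the next leg.** The variable $u_s$ enters. Thus $y_s=u_s$ increases while $Z(J-s,t)$ stays at zero. At $y_s=\varepsilon^7$ the variable $k_3$ leaves, with $k_1$ and $k_2$ still positive. The state is B5. Then $h_3$ enters, and we are in Stage 2 for the leg of type $(J-s,t)$, with $r=s$.

By induction the simplex method reaches the rest basis of the final set. There $\tau$ enters, and the only other variable to change is $\sigma$. It leaves, so the basis is optimal and $x$ is unchanged.

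Each cycle accounts for one pivot from a rest basis and one from state A. Each deletion accounts for one pivot from each of B1–B5, C1 and C2. With the last pivot, the total is $2a+7d+1$. ∎

**Example.** For the problem of Section 2, $a=d=1$. The ten pivots, written $\langle\text{leaving},\text{entering}\rangle$, are

$$\langle u_2,x_2\rangle,\ \langle h_{11},h_{12}\rangle,\ \langle h_{21},k_{11}\rangle,\ \langle h_{31},k_{21}\rangle,\ \langle x_1,k_{31}\rangle,$$

$$\langle k_{31},u_1\rangle,\ \langle v_2,h_{31}\rangle,\ \langle k_{21},v_1\rangle,\ \langle k_{11},h_{21}\rangle,\ \langle\sigma,\tau\rangle .$$

The first five carry $x$ from $(1,0)$ to $(0,\frac12)$, and the next two carry it to $(0,\frac32)$.

### b. Wolfe's algorithm follows the S-algorithm

The next proof treats the equality constraints by a quadratic penalty, as Disser and Mosis [5] do for linear programs. Its last step is a form of the familiar connection between least-distance and nonnegative least-squares problems [12]. The two middle steps lead Wolfe's algorithm from its own starting point to an arbitrary given $J_0$.

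**Proposition 4.2.** Let $D$ be positive semidefinite, let the run from $J_0$ be regular, and let $\delta>0$ be rational. In polynomial time one can construct linearly independent rational points $P_0,\dots,P_{n+1}$ and a number $R>0$ with the following properties.

1. Wolfe's algorithm starts at $P_0$. Its first $\#J_0+1$ cycles insert the points $P_j$ $(j\in J_0)$ and $P_{n+1}$, and delete nothing.
2. It then makes exactly the insertions and deletions of the given run, in the same order. At corresponding corners, each coordinate of $R(w_1,\dots,w_n)$ is within $\delta$ of that of $x$.
3. If $q_I>0$ in the final tableau of the given run, Wolfe's algorithm then stops.

**Proof:** We choose three small parameters $\mu,\theta,\rho$ in succession. Their lengths are estimated at the end.

**Step 1: removing the equations.** Put

$$H=D+\mu\,\mathrm{Id}+\mu^{-1}A^TA,\qquad \bar c=c-\mu^{-1}A^Tb,\qquad F(x)=\tfrac12x^THx+\bar c^Tx,$$

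and consider the minimization of $F$ over $x\ge0$. Since $H$ is positive definite, every index set is admissible. The equation $y=\nabla F(x)$ can be written

$$y=(D+\mu\,\mathrm{Id})x+c-A^T\pi,\qquad Ax+\mu\pi=b .$$

At $\mu=0$ this system defines $\mathcal K$. Hence every frame of $\mathcal K$ remains a frame for small $\mu$, and its origin depends continuously on $\mu$.

Choose $\mu$ so that, at all these origins, each variable moves by less than $\min(\delta,1)$, and nonzero variables and nonzero differences of variables keep their signs. By Lemma 3.4, the run for $F$ from $J_0$ begins with the itinerary of the given run. Denote its starting point by $x^*$. Its coordinates in $J_0$ are positive.

**Step 2: a linear term that leads to $J_0$.** Number $J_0$ as $1,\dots,p$ by diagonal pivoting in $H_{J_0J_0}$. That is, index $i$ has a largest diagonal entry in the Schur complement $S$ that remains after eliminating $1,\dots,i-1$.

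Let $z^i$ be the vector supported in $\{1,\dots,i\}$ with $z^i_i=1$ and $(Hz^i)_j=0$ for $j<i$. Then $(Hz^i)_j=S_{ji}$ for $i\le j\le p$. Since $S$ is positive definite,

$$(Hz^i)_i>0,\qquad (Hz^i)_j<\sqrt{S_{ii}S_{jj}}\le(Hz^i)_i\quad(i<j\le p). \tag{4}$$

Let $\chi$ be the indicator vector of the complement of $J_0$, and put

$$x^{(i)}=\sum_{l=1}^{i}\theta^lz^l\quad(0\le i\le p),\qquad g=\chi-Hx^{(p)},\qquad F_0(x)=\tfrac12x^THx+g^Tx .$$

Then

$$\nabla F_0(x^{(i)})=\chi-\sum_{l=i+1}^{p}\theta^lHz^l .$$

The first $i$ coordinates of this gradient vanish, so $x^{(i)}$ gives the origin of $N(\{1,\dots,i\})$ for $F_0$. For small $\theta>0$ the following statements hold.

- For $j\le i$, we have $x^{(i)}_j=\theta^j+O(\theta^{j+1})>0$.
- The coordinates of the gradient outside $J_0$ are positive.
- For $i<p$, coordinate $i+1$ of the gradient is negative and strictly least, by (4).

By Lemma 3.4, the run for $F_0$ from the empty set inserts $1,\dots,p$ and deletes nothing.

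**Step 3: joining the two runs.** Put $\gamma=\bar c-g$. For $\hat x=(x,x_{n+1})\ge0$ define the strictly convex quadratic

$$\Phi(\hat x)=F(x)+\tfrac12\left(\rho\,\gamma^Tx+\rho^2x_{n+1}-\rho^{-1}\right)^2 .$$

When $x_{n+1}=0$ we have

$$\Phi=F_0(x)+\tfrac12\rho^2(\gamma^Tx)^2+\text{constant},\qquad y_{n+1}=-\rho+\rho^3\gamma^Tx .$$

As $\rho\to0$, the origins of the frames used in Step 2 tend to those for $F_0$. At these origins $y_{n+1}$ is eventually negative and tends to zero. Hence, for small $\rho$, the run for $\Phi$ from the empty set inserts $1,\dots,p$ without deletions and then chooses $t=n+1$.

Wherever $y_{n+1}=0$, the squared term vanishes. At such points

$$\nabla_x\Phi=\nabla F,\qquad x_{n+1}=\rho^{-3}-\rho^{-1}\gamma^Tx . \tag{5}$$

Thus adjoining $y_{n+1}$ to a frame for $F$ gives a frame for $\Phi$, whose origin has the same $x$ and the same $y_1,\dots,y_n$. The corners in Step 1 satisfy $|x_j|\le\Delta+1$, so (5) makes $x_{n+1}$ positive at all of them when $\rho$ is small.

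In particular, the origin of $N(J_0\cup\{n+1\})$ has $x=x^*$ and $x_{n+1}>0$. Lemma 3.4 now shows that $n+1$ is inserted without a deletion. It also shows that the run continues with the itinerary of Step 1, the index $n+1$ remaining in the current set.

**Step 4: the points.** Write

$$\Phi(\hat x)=\tfrac12\|C(\hat x-\bar x)\|^2+\text{constant},$$

where $\bar x$ is the unconstrained minimizer and $C$ is rational and of full column rank.

Such a $C$ can be found in polynomial time. Factor the Hessian as $L\Lambda L^T$ with $\Lambda$ diagonal. Write a diagonal entry as $m/m'=mm'/m'^2$ with positive integers $m,m'$. The binary expansion of $mm'$ expresses it as a sum of $O(1+\log mm')$ integer squares, and each square supplies a row of $C$.

With $e_j$ denoting a unit vector, put

$$P_0=(-C\bar x,\ 1),\qquad P_j=\big(C(Re_j-\bar x),\ 1\big)\quad(1\le j\le n+1).$$

These points are linearly independent. Choose $R$ so large that $P_0$ has strictly least norm and that $\sum_j\hat x_j<R$ at all the corners in Step 3.

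For barycentric coordinates $w$, put $\hat x=R(w_1,\dots,w_{n+1})$. Then $\frac12\|Pw\|^2$ differs from $\Phi(\hat x)$ by a constant. On the part of the Kuhn–Tucker space of this LDP where $y_0=0$,

$$y_j=(P_j-P_0)^TPw=R\,\partial\Phi/\partial\hat x_j .$$

Adjoining $y_0$ to the frames of Step 3 therefore gives frames for the LDP. The inequalities of Lemma 3.4 carry over, and the additional watched variable $w_0$ is positive at every corner.

So the S-algorithm on the LDP, started from $\{0\}$, follows the itinerary of Step 3. By the theorem of Cottle and Djang, so does Wolfe's algorithm. A final strict inequality $q_I>0$ is preserved in every step, which proves assertion 3.

**Lengths of the parameters.** Each requirement on $\mu$, $\theta$ or $\rho$ asks that certain rational functions of that parameter have the signs which they have for all sufficiently small positive values. By Cramer's rule, their numerators and denominators may be taken to be integer polynomials of polynomially bounded degree and coefficient length. These bounds are uniform over all frames.

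A nonzero integer polynomial with coefficients at most $B$ in absolute value has no root in $(0,1/(B+1))$. Each parameter can therefore be chosen with length polynomial in the data preceding it, without knowing the run. The same holds for $R$, by the determinant bound of Section 3b applied to $\Phi$. There are only four successive choices, so the whole construction takes polynomial time. ∎

The two propositions combine to give the main result.

**Theorem 4.3.** Consider a rational QP in $n$ variables, with $D$ any symmetric matrix and with objective bounded below on the feasible set. Suppose that the run of the S-algorithm from a given standard set $J_0$ is regular, with $a$ major cycles and $d$ deletions. Let $\delta>0$ be rational. Each of the following can be constructed in time polynomial in the lengths of the data and of $\delta$.

1. A linear program in $9n+2$ variables and $4n+1$ equations, with a starting basis, which Dantzig's simplex method solves in exactly $2a+7d+1$ nondegenerate pivots. In $n$ of its coordinates, the simplex path is exactly the path of feasible points of the S-algorithm, and it ends at the same Kuhn–Tucker point.

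2. An LDP with $9n+4$ linearly independent points on which Wolfe's algorithm, started at the point of least norm, makes $4n+2$ preliminary cycles and then reproduces the run in its next $2a+7d+1$ cycles. During those cycles, $n$ designated points are inserted and deleted exactly as in the S-algorithm. A fixed multiple of their barycentric coordinates follows its path to within $\delta$.

3. If $D$ is positive semidefinite, an LDP with $n+2$ linearly independent points on which Wolfe's algorithm, after $\#J_0+1$ preliminary cycles, reproduces the run cycle for cycle in the same sense.

**Proof:** Parts 1 and 3 are Propositions 4.1 and 4.2.

For part 2, the scaled program LP is a convex QP with objective bounded below. By Section 2b and Proposition 4.1, its simplex run is a regular run of the S-algorithm, starting from a set of $4n+1$ indices. Apply Proposition 4.2 to this run, and designate the points belonging to $x_1,\dots,x_n$. The error bound extends from the corners to the legs by linear interpolation. ∎

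**Remarks.**

1. The simplex method is a special case of the S-algorithm, and by [2] so is Wolfe's algorithm. Thus, on regular runs, each of the three methods simulates the other two. The number of variables grows by a constant factor. So does the number of steps, apart from $O(n)$ preliminary cycles. In particular, part 1 applied to an LDP reverses the direction of the simulation in [5].

2. The program LP does not depend on $J_0$. Moreover, the rule for choosing $t$ matters only at rest bases, where the reduced costs of $x_I$ are exactly $q_I$. Any other rule for choosing a negative $q_t$ is therefore simulated by using it at rest bases and using Dantzig's rule elsewhere, provided that $q_{J_0}>0$ and the blocking variables are unique.

3. The theorem concerns paths. The program LP has optimal solutions other than the one found by Dantzig's rule, and they need not project to Kuhn–Tucker points. Likewise, in part 2 Wolfe's algorithm may continue after the simulation is complete. No polynomial algorithm for the nonconvex problem follows. Finding a Kuhn–Tucker point of a quadratic program is in fact CLS-complete [7].

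## Appendix: On degeneracy

Regularity can be obtained by the usual lexicographic perturbation [3].

**Proposition 5.1.** Suppose that $D$ is positive semidefinite or that the feasible set is bounded, and let $J_0$ be any standard set. In polynomial time one can perturb $b$ and $c$ so that the objective remains bounded below and the run from $J_0$ is regular. An initial part of its pivot sequence is a complete run for the original problem, with ties suitably resolved.

**Proof:** Number the $2n$ variables with $x_{J_0}$ first. Translate $\mathcal K$ by the positive vector $(\zeta,\zeta')$ whose entry in position $i$ of this numbering is $\lambda^i$. The translate belongs to the data

$$b'=b+A\zeta,\qquad c'=c-D\zeta+\zeta' .$$

The frames and the matrices $M$ are unchanged.

A bounded feasible set remains bounded, because its recession cone is unchanged. In the convex case the original problem attains its minimum [9], so $\mathcal K$ contains a nonnegative point. Its translate $(x',y')$ is also nonnegative. By convexity, the perturbed objective $\tilde f$ is at least $\tilde f(x')-y'^Tx'$ on the perturbed feasible set.

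At the origin of any frame, each variable outside the frame is a polynomial in $\lambda$. It contains its own power of $\lambda$ with coefficient one, and that power occurs in no other variable outside the frame. For small $\lambda$ these variables are therefore nonzero and distinct, which excludes all ties. The numbering makes $x_{J_0}$ positive in the first tableau.

As in Proposition 4.2, all the signs concerned are constant on an interval $(0,\lambda_0]$, where $\lambda_0$ is computable in polynomial time. The pivot sequence is constant on this interval.

Now let $\lambda\to0$. The inequalities of Lemma 3.4 hold weakly for the original data. Hence every choice is a legitimate one for the original problem, until a cycle ends in a tableau with $q_I\ge0$. Such a tableau occurs at the latest when the perturbed run ends. ∎

For these two classes of problems, Theorem 4.3 applied to the perturbed data therefore reproduces the insertions and deletions of a complete run from any standard set.
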